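\documentclass[a4paper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mechanism}{Mechanism}
\newtheorem{example}{Example}
\newtheorem{mainresult}{Main Result}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}

\title{Tight Revenue Bounds for Auctions without Obvious Manipulations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what fraction of the optimal social welfare a \emph{not obviously manipulable (NOM)} auction can guarantee as revenue. Values range over $[0,h]$, there are $n\ge2$ bidders, and auctions are individually rational and make no positive transfers. Archbold, de Keijzer and Ventre give the bound $\alpha(1-1/\hat\tau)$ for an $\alpha$-approximate algorithm whose largest winning set has size $\hat\tau$. For multiparameter agents their algorithm must be maximal-in-range.

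We determine the optimal deterministic ratio for every set system. For multiparameter agents with unrestricted valuations and a downward-closed feasible set the optimum is $1-1/\tau$, where $\tau$ is the largest number such that each agent can receive each of her outcomes in an allocation with at least $\tau$ winners. In that setting an arbitrary $\alpha$-approximate algorithm yields $\min\{\alpha,1-1/\tau\}$. We then determine the optimal ratio under NOM in expectation for every downward-closed set system. It is at least $1/2$ and strictly exceeds the deterministic optimum. It equals $k/(k+1)$ for $k<n$ units and $1/(1+\ln\frac{n}{n-1})$ for digital goods. For unrestricted combinatorial auctions, randomisation raises the optimum from $0$ to $1/2$.
\end{abstract}

\section{Introduction}

A seller who knew the valuations of her bidders could choose an allocation of maximum social welfare and collect that welfare as revenue. When valuations are private she must give some of it up to obtain honest reports, and the amount depends on how well the bidders reason. If honesty has to be a dominant strategy, then no constant fraction can be guaranteed without a prior, even for digital goods \cite{GHKSW}.

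Troyan and Morrill proposed a weaker requirement for bidders who cannot reason contingency by contingency \cite{TM}. Such a bidder judges a report only by the best and the worst that can follow from it. A mechanism is \emph{not obviously manipulable (NOM)} if no lie improves either extreme.

Archbold, de Keijzer and Ventre showed that NOM is compatible with high revenue \cite{WW}. Their \emph{Willy Wonka mechanisms} charge first prices, but give each bid a \emph{golden ticket}, a profile on which it wins for free, and a \emph{wooden spoon}, a profile on which it loses. Their revenue theorems state that an $\alpha$-approximate allocation algorithm can be used to collect an $\alpha(1-1/\hat\tau)$ fraction of the optimal welfare, where $\hat\tau$ is the largest number of winners the algorithm selects. They assume that wooden spoons arise from the allocation itself and, for multiparameter agents, that the algorithm is maximal-in-range. The guarantee is zero for a single item, and they ask whether its dependence on the feasible set can be removed. In this paper we improve the guarantee and prove matching upper bounds.

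\medbreak
\textbf{Related Work.}
The allocation rules and payments that are NOM for single-parameter agents are characterised in \cite{AdKV}. Psomas and Verma study NOM in fair division, and we use their notion of \emph{NOM in expectation} \cite{PV}.

After \cite{WW}, the closest work is \cite{dKSTV} on budget-feasible procurement. Its authors place golden tickets and wooden spoons on profiles that do not interfere with one another and run a black box elsewhere. Their guarantee is therefore the worse of two factors, not their product. We adopt this design. They also characterise the worst-case constraint by a threshold, and show that the optimal approximation under that constraint is the golden ratio. Lemma~\ref{lem:spoon} is the version of their characterisation for selling, and the same constant appears in Example~\ref{ex:golden}. Their randomised mechanisms are lotteries over deterministic NOM mechanisms. That is a different notion from NOM in expectation, and our upper bounds do not concern it. Finally, logarithmic lotteries like those of Section~\ref{sec:rand} are familiar from pricing without priors \cite{BS}.

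\medbreak
\textbf{Our Contribution.}
We work throughout in the model of \cite{WW}, recalled in Section~\ref{sec:prelim}. For single-parameter agents we solve the deterministic problem without assuming downward closure or the existence of wooden spoons. In fact an optimal auction may have to withhold wooden spoons from high bids.

\begin{mainresult}[informal]
For every set system, the optimal ratio $\rho^*$ of a deterministic NOM auction is given by an explicit system of inequalities. Any $\alpha$-approximate algorithm yields the ratio $\min\{\alpha,\rho^*\}$.
\end{mainresult}

For general outcome spaces, let $\tau$ be the largest number such that each agent can receive each of her outcomes in an allocation with at least $\tau$ winners.

\begin{mainresult}[informal]
With unrestricted multiparameter valuations, no deterministic NOM auction beats $1-1/\tau$. If the feasible set is downward closed, or the algorithm supplies wooden spoons, then any $\alpha$-approximate algorithm yields $\min\{\alpha,1-1/\tau\}$. The algorithm need not be maximal-in-range.
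\end{mainresult}

The theorems of \cite{WW} implicitly need $\hat\tau\le\tau$, since otherwise their mechanisms are obviously manipulable (see the end of Section~\ref{sec:det}). Wherever those theorems hold, our bound is thus at least as large as theirs, and it is strictly larger if $\alpha<1$ and $\hat\tau\ge2$. To get past $1-1/\tau$ one has to randomise.

\begin{mainresult}[informal]
For every downward-closed set system, the optimal ratio under NOM in expectation is $1/(1+z^*)$, where $z^*$ solves an explicit equation. This ratio is at least $1/2$ and strictly greater than $1-1/\tau$. For combinatorial and multi-unit auctions with unrestricted valuations the optimal ratio is $1/2$.
\end{mainresult}

This answers the question of \cite{WW} for downward-closed set systems. No positive guarantee independent of the feasible set is possible deterministically, and the best such guarantee under NOM in expectation is $1/2$.

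\section{Preliminaries}
\label{sec:prelim}

\textbf{General setup.}
There are $n\ge2$ agents and a finite set $\cA$ of allocations $A=(A_1,\dots,A_n)$. Agent $i$ \emph{loses} if $A_i=\emptyset$ and \emph{wins} otherwise, and $\mu(A)$ is the set of winners. Each agent wins in some allocation and loses in some allocation. Let $\cA_i$ be the set of non-empty outcomes that $i$ can receive. We scale so that $h=1$. A type, or bid, is then any function $v_i:\cA_i\to[0,1]$, extended by $v_i(\emptyset)=0$. Its maximum is $\|v_i\|$, and an outcome in $\cA_i$ attaining the maximum is a \emph{favourite}. The type $\one_o$ has value $1$ for outcome $o$ and $0$ for all others. We write $y^+=\max\{y,0\}$, and $y(S)=\sum_{j\in S}y_j$ for a vector $y$.

\medbreak
\textbf{Auctions.}
An auction $M=(a,p)$ maps each bid profile $\bb$ to an allocation and payments. All auctions are individually rational and make no positive transfers, so that $0\le p_i(\bb)\le b_i(a_i(\bb))$. Let $\OPT(\bb)=\max_{A\in\cA}\sum_ib_i(A_i)$. An algorithm $f$ is \emph{$\alpha$-approximate}, for $0<\alpha\le1$, if the welfare of $f(\bb)$ is always at least $\alpha\OPT(\bb)$. An auction is \emph{$\rho$-competitive} if its revenue is always at least $\rho\OPT(\bb)$.

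Our auctions call $f$ at most once. They also use knowledge of $\cA$, namely a list of allocations fixed in advance and, for set systems, the ability to extend a feasible set to a maximal one. We make no claim about the cost of computing these.

\medbreak
\textbf{Incentive compatibility.}
Let $u_i(\bb;v_i)=v_i(a_i(\bb))-p_i(\bb)$. An auction is NOM if, for all $i$, $v_i$ and $b_i$,
\begin{align}
\sup_{\bb_{-i}}u_i((v_i,\bb_{-i});v_i)&\ge\sup_{\bb_{-i}}u_i((b_i,\bb_{-i});v_i),\tag{BNOM}\\
\inf_{\bb_{-i}}u_i((v_i,\bb_{-i});v_i)&\ge\inf_{\bb_{-i}}u_i((b_i,\bb_{-i});v_i).\tag{WNOM}
\end{align}
As in the definition of \cite{WW}, the extremes need not be attained. Our constructions use this to reach the optimal ratios exactly.

\medbreak
\textbf{The feasible set.}
The set $\cA$ is \emph{downward closed} if replacing any $A_i$ by $\emptyset$ preserves feasibility. Put
\[
\tau_i=\min_{o\in\cA_i}\max\{|\mu(A)|:A\in\cA,\ A_i=o\},\qquad \tau=\min_i\tau_i.
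\]
In \emph{binary allocation} each $\cA_i$ is a singleton. Bids are then numbers and $\cA$ is a set system $\cS\subseteq2^{[n]}$. Here $\tau_i$ is the size of the largest feasible set containing $i$. We write $C$ for the set of agents who belong to every inclusion-maximal feasible set.

\section{Deterministic Revenue Maximisation}
\label{sec:det}

We begin with two tools that apply to all outcome spaces. The first is the golden ticket lemma of \cite{WW}, stated with a supremum and without the maximal-in-range hypothesis.

\begin{lemma}[Golden ticket]
\label{lem:ticket}
A $\rho$-competitive auction with $\rho>0$ is BNOM if and only if $\sup_{\bb_{-i}}u_i((v_i,\bb_{-i});v_i)=\|v_i\|$ for all $i$ and $v_i$.
\end{lemma}

\begin{proof}
($\Longleftarrow$) No report gives type $v_i$ more than $\|v_i\|$.

($\Longrightarrow$) Let $o$ be a favourite of $v_i$. Suppose $i$ bids $\varepsilon\one_o$ and the others bid zero. The revenue is positive, so $i$ receives $o$ and pays at most $\varepsilon$. This report gives her at least $\|v_i\|-\varepsilon$, and $\varepsilon>0$ is arbitrary.
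\end{proof}

The cheapest golden tickets of different agents may fall on the same profile. For digital goods, for instance, they meet where everybody bids $1$. The second tool separates them. Fix $r\in(0,1]^n$. A \emph{template} for $i$ is a non-zero profile of the other agents in which each $j$ has a bid of norm $0$ or $r_j$.

\begin{lemma}[Reserved profiles]
\label{lem:reserve}
Suppose each bid $b_i$ of each agent $i$ has a template of each of two kinds, golden and wooden. Profiles can be reserved for pairs (agent, kind) so that:
\begin{enumerate}
\item Each profile is reserved for at most one pair. A profile reserved for $i$ has the form $(b_i,\lambda\gamma)$, where $\lambda\in[1/2,1)$ and $\gamma$ is the template of $b_i$ of the relevant kind.
\item For every $i$, $b_i$ and kind, such profiles are reserved for a sequence of values $\lambda\to1$.
\end{enumerate}
\end{lemma}

\begin{proof}
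Let $\lambda_\ell=1-2^{-\ell}$, and assign the integers $\ell\ge1$ cyclically to the $2n$ pairs. A bid $b_j$ has \emph{level} $\ell$ if $\|b_j\|=\lambda_\ell r_j$, and level $0$ if there is no such $\ell$. Whenever $\ell$ is assigned to a pair with agent $i$ and exceeds the level of $b_i$, reserve the corresponding profile $(b_i,\lambda_\ell\gamma)$ for that pair. The largest level in this profile is $\ell$, so the profile determines the pair.
\end{proof}

We call these the \emph{golden profiles} and \emph{wooden profiles} of $i$.

\subsection{Binary allocation}

Call a bid \emph{safe} if it wins against every profile of the other agents. The worst-case constraint says that safe bids share a single buy-it-now price.

\begin{lemma}[Wooden spoon or buy-it-now price]
\label{lem:spoon}
An auction is WNOM if and only if each agent $i$ has a price $r_i\in[0,1]$ such that (a) every bid above $r_i$ is safe, and (b) the supremum of the payments of every safe bid is $r_i$. In that case every bid below $r_i$ loses on some profile, and $p_i(\bb)\le\min\{b_i,r_i\}$ for all $\bb$.
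\end{lemma}

\begin{proof}
For a safe bid $b$, let $P(b)\le b$ be the supremum of its payments. This bid gives type $v$ the worst-case utility $v-P(b)$. An unsafe bid gives worst-case utility at most $0$, with equality if it is truthful.

($\Longrightarrow$) If no bid is safe, take $r_i=1$. Otherwise, applying WNOM in both directions between two safe bids shows that $P$ is a constant $r_i$. A type $v>r_i$ can secure $v-r_i>0$, so her truthful bid is safe.

($\Longleftarrow$) Truthfulness gives worst-case utility $(v-r_i)^+$, and no bid gives more.

The last sentence of the lemma follows from (a), (b) and individual rationality.
\end{proof}

For $\rho\in(0,1)$ put $K=\rho/(1-\rho)$. Consider the following conditions on $r\in[\rho,1]^n$:
\begin{align}
\max_{S\in\cS:\,i\in S}r(S\setminus\{i\})&\ge K&&\text{for all }i\in[n],\label{eq:G}\\
\max_{S\in\cS:\,i\notin S}r(S)&\ge Kr_i&&\text{for all }i\in C.\label{eq:W}
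\end{align}
Given a solution, we may set $r_j=1$ for all $j\notin C$, as this preserves both conditions. Let $S_i$ attain the maximum in \eqref{eq:G}. For $i\in C$ let $T_i$ attain the maximum in \eqref{eq:W}, and for $i\notin C$ let $T_i$ be a maximal feasible set omitting $i$. The golden template of $i$ equals $r$ on $S_i\setminus\{i\}$, and her wooden template equals $r$ on $T_i$. Both are zero elsewhere. These sets are non-empty, so Lemma~\ref{lem:reserve} applies.

\begin{mechanism}[Auction for binary allocation]
\label{mech:binary}
On input $\bb$:
\begin{enumerate}
\item If $\bb$ is a golden profile of $i$, select $S_i$. Charge $i$ the amount $(1-\lambda)\rho b_i$ and the other winners their bids.
\item If $\bb$ is a wooden profile of $i$ and $b_i\le\lambda r_i$, select $T_i$ and charge the winners their bids.
\item Otherwise run $f$ with the bids of $C$ replaced by zero, and extend its output to a maximal feasible set. Charge each winner $j$ the amount $\min\{b_j,r_j\}$.
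\end{enumerate}
\end{mechanism}

\begin{theorem}
\label{thm:binary}
Let $\cS$ be a set system and $\rho\in(0,1)$. A deterministic $\rho$-competitive NOM auction exists if and only if some $r\in[\rho,1]^n$ satisfies \eqref{eq:G} and \eqref{eq:W}. In that case, for every $\alpha$-approximate $f$, Mechanism~\ref{mech:binary} is NOM and $\min\{\alpha,\rho\}$-competitive.
\end{theorem}

\begin{proof}
($\Longrightarrow$) Take $r$ from Lemma~\ref{lem:spoon}. The profile on which $i$ bids $1$ and the others bid $0$ shows that $r_i\ge\rho$.

By Lemma~\ref{lem:ticket}, for each $\varepsilon>0$ there is a profile on which $i$ bids $1$, belongs to the winning set $S$, and pays at most $\varepsilon$. The others pay a total $R\le r(S\setminus\{i\})$, and $\OPT\ge1+R$. Hence $R+\varepsilon\ge\rho(1+R)$. Letting $\varepsilon\to0$ gives \eqref{eq:G}.

Let $i\in C$ and $v<r_i$. On some profile the bid $v$ loses to a set $S$, with revenue $R\le r(S)$. A maximal feasible superset of $S$ contains $i$, so $\OPT\ge v+R$ and thus $R\ge Kv$. Letting $v\to r_i$ gives \eqref{eq:W}.

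($\Longleftarrow$) It suffices to prove the claim about Mechanism~\ref{mech:binary}, since $f$ may be optimal. In step 1 put $R=r(S_i\setminus\{i\})\ge K$. Then $\OPT=b_i+\lambda R$, and the revenue exceeds $\rho\OPT$ by
\begin{equation}
\label{eq:margin}
\lambda R+(1-\lambda)\rho b_i-\rho(b_i+\lambda R)=\lambda\big((1-\rho)R-\rho b_i\big)\ge0.
\end{equation}
In step 2 the revenue is $\lambda r(T_i)$. If $i\in C$, this is at least $Kb_i$, and so at least $\rho(b_i+\lambda r(T_i))\ge\rho\OPT$. If $i\notin C$, every maximal feasible set containing $i$ omits a member of $T_i\setminus C$, who bids $\lambda\ge b_i$. So $T_i$ is optimal. In step 3 let $\bb'$ be the input to $f$. The revenue is at least $\alpha\OPT(\bb')+\rho\,\bb(C)$, while $\OPT(\bb)\le\OPT(\bb')+\bb(C)$.

The payment of $i$ in step 1 tends to $0$ as $\lambda\to1$, which gives BNOM. For WNOM we check the conditions of Lemma~\ref{lem:spoon}. A bid $b_i<r_i$ loses in step 2 for $\lambda$ close to $1$, so it is not safe. A bid $b_i\ge r_i$ occurs in no profile reserved for another agent, never triggers step 2, and never pays more than $r_i$. Against zero bids it wins in step 3 and pays exactly $r_i$. This proves (b). If $b_i>r_i$ then $i\in C$, so she wins in both steps 1 and 3. This proves (a).
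\end{proof}

The conditions are closed, and \eqref{eq:G} forces $\rho\le1-1/\tau$. So if any positive ratio is achievable there is a largest one, $\rho^*$. Otherwise we put $\rho^*=0$. If $C=\emptyset$ or $\cS$ is downward closed, then $r=(1,\dots,1)$ shows that $\rho^*=1-1/\tau$. In general the prices matter.

\begin{example}
\label{ex:golden}
Let $\cS=\{\{1,2,3\},\{1,2,4\},\{1,3,4\},\{2\}\}$, so that $C=\{1\}$. Condition \eqref{eq:W} and $r_1\ge\rho$ imply $K\rho\le1$, that is, $\rho\le(\sqrt5-1)/2$. At this value $K=1+\rho$, and $r=(\rho,1,1,1)$ satisfies both conditions. Hence $\rho^*=(\sqrt5-1)/2$. An auction in which agent $1$ can lose with the bid $1$ has ratio at most $1/2$. So, contrary to Lemma 2 of \cite{WW}, a competitive NOM auction need not give every bid a wooden spoon, and here no optimal auction does.
\end{example}

\subsection{General outcome spaces}

Say that $f$ \emph{supplies wooden spoons} if every bid of every agent loses under $f$ on some profile. Let $\tau\ge2$, $\rho=\min\{\alpha,1-1/\tau\}$ and $K=\rho/(1-\rho)\le\tau-1$. For each $i$ and $o\in\cA_i$, fix an allocation $G^{i,o}$ that gives $o$ to $i$ and has at least $\tau$ winners. An allocation $B$ \emph{blocks} $i$ if she loses in every allocation that agrees with $B$ on $\mu(B)$.

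\begin{lemma}[Wooden spoon for general outcome spaces]
\label{lem:spoon-general}
Suppose $\cA$ is downward closed or the $\alpha$-approximate algorithm $f$ supplies wooden spoons. Then each agent $i$ loses in some allocation $B^i$ that blocks her or has at least $K$ winners.
\end{lemma}

\begin{proof}
In the first case remove $i$ from some $G^{i,o}$. In the second, let $i$ bid $1$ on every outcome, and let $B^i$ be an output of $f$ in which this bid loses. Let $R\le|\mu(B^i)|$ be its welfare. If $B^i$ does not block $i$ then $\OPT\ge R+1$. Hence $R\ge\rho(R+1)$, and so $R\ge K$.
\end{proof}

In either case $B^i$ has a winner. The template \emph{built from} an allocation $A$ has each winner $j\ne i$ bid $\one_{A_j}$ and everybody else bid zero. Given $b_i$, fix a favourite $o$ and build the golden template from $G^{i,o}$. Build the wooden template from $B^i$ if $\|b_i\|<1$, and from $G^{i,o}$ if $\|b_i\|=1$. Apply Lemma~\ref{lem:reserve} with $r=(1,\dots,1)$.

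\begin{mechanism}[Auction for general outcome spaces]
\label{mech:general}
Winners pay their bids, except as stated in step 1.
\begin{enumerate}
\item On a golden profile of $i$, select $G^{i,o}$ and charge $i$ the amount $(1-\lambda)\rho\|b_i\|$.
\item On a wooden profile of $i$, select $B^i$ if $\|b_i\|\le\lambda$, and select $G^{i,o}$ if $\|b_i\|=1$.
\item In all other cases select $f(\bb)$.
\end{enumerate}
\end{mechanism}

\begin{theorem}
\label{thm:general}
No deterministic BNOM auction is $\rho$-competitive for any $\rho>1-1/\tau$. Let $f$ be $\alpha$-approximate, and suppose that $\cA$ is downward closed or $f$ supplies wooden spoons. Then a deterministic NOM auction that calls $f$ at most once is $\min\{\alpha,1-1/\tau\}$-competitive.
\end{theorem}

\begin{proof}
Let $i$ and $o$ attain $\tau$. By Lemma~\ref{lem:ticket}, on some profile $i$ bids $\one_o$, receives $o$ and pays at most $\varepsilon$. The others pay $R\le\tau-1$ in total, and $R+\varepsilon\ge\rho(1+R)$. Letting $\varepsilon\to0$ gives $\rho\le1-1/\tau$.

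If $\tau=1$, a constant allocation without payments proves the second claim. Otherwise use Mechanism~\ref{mech:general}. When steps 1 or 2 select $G^{i,o}$, we have $\OPT=\|b_i\|+\lambda R$ with $R=|\mu(G^{i,o})|-1\ge K$. So \eqref{eq:margin}, with $\|b_i\|$ in place of $b_i$, shows that the revenue is at least $\rho\OPT$. When step 2 selects $B^i$, the revenue is $\lambda m$ with $m=|\mu(B^i)|$. If $B^i$ blocks $i$, then serving her costs the bid $\lambda\ge\|b_i\|$ of some other agent, so $\OPT=\lambda m$. Otherwise $\OPT\le\lambda(m+1)$ and $m\ge K$, which again gives ratio $\rho$. Step 3 has ratio $\alpha$.

Step 1 gives BNOM as $\lambda\to1$. By step 2, every bid either loses on some profile or pays $1$ on some profile. Every report thus has worst-case utility at most $0$ for every type, and individual rationality gives WNOM.
\end{proof}

We can now justify the comparison made in the introduction. The mechanisms of \cite{WW} charge first prices except on allocations with $\hat\tau$ winners. In them, type $\one_o$ obtains positive utility by bidding $\frac12\one_o$ against zero bids. BNOM therefore requires that she can receive $o$ in an allocation with $\hat\tau$ winners. This holds for all $i$ and $o$, so $\hat\tau\le\tau$. The restriction cannot be dropped. If the feasible sets are $\{3\}$ and the subsets of $\{1,2\}$, then an optimal algorithm has $\hat\tau=2$. But $\tau=1$, so no deterministic NOM auction has a positive ratio.

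\section{Randomised Revenue Maximisation}
\label{sec:rand}

An auction may now return a lottery. Utilities, payments and revenue denote expectations over this lottery, and \emph{NOM in expectation} means that (BNOM) and (WNOM) hold for expected utilities. Our upper bounds need the payment constraints only in expectation, while our auctions satisfy them on every realisation. Lotteries help because a golden ticket can now win with probability less than one.

\begin{lemma}[Fractional golden ticket]
\label{lem:fractional}
Suppose an auction for any outcome space is $\rho$-competitive and NOM in expectation. Then each type $v_i$ has best-case truthful utility at least $\rho\|v_i\|$, and $\rho\le\tau/(\tau+1)$.
\end{lemma}

\begin{proof}
Against zero bids, the bid $\varepsilon\one_o$ pays between $\rho\varepsilon$ and $\varepsilon$, so it receives $o$ with probability at least $\rho$. Taking $o$ to be a favourite and letting $\varepsilon\to0$ proves the first claim.

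For the second we may assume $\rho>1/2$. Let $i$ and $o$ attain $\tau$. For small $\varepsilon$, take a profile on which the truthful type $\one_o$ has utility $u\ge\rho-\varepsilon\ge1-\rho$. She receives $o$ with some probability $x\ge u$, and when she does the welfare is at most $\tau$. Hence $\rho\OPT\le\OPT-x(\OPT-\tau)^+-u$. Since $x\ge1-\rho$, this gives $u\le(1-\rho)\tau$. Letting $\varepsilon\to0$ yields $\rho\le(1-\rho)\tau$.
\end{proof}

\subsection{Binary allocation}

Let $\cS$ be downward closed, let $k$ be the largest size of a feasible set, and let $c=|C|$. Let $F\supseteq C$ be the set of agents who belong to every feasible set of size $k$. We use two simple facts. If $S$ is feasible then so is $S\cup C$. If $F\ne\emptyset$ then $k\ge2$, because all singletons are feasible.

Write $\rho=1/(1+z)$ with $z>0$, so that $1-\rho=\rho z$. For $\theta>0$ define
\[
\Phi_\theta(v)=\begin{cases}0&\text{if }v\le\theta,\\ v\ln(v/\theta)-v+\theta&\text{if }v>\theta,\end{cases}
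\qquad\text{and}\qquad\phi(\theta)=\Phi_\theta(1).
\]
The function $\Phi_\theta$ is convex and differentiable, and $v\Phi_\theta'(v)-\Phi_\theta(v)=(v-\theta)^+$. If $\theta\ge e^{-z}$ then $0\le\Phi'_\theta\le z$ on $[0,1]$. The function $\phi$ is non-increasing, and $\phi(\theta)=\theta-1-\ln\theta$ for $\theta\le1$. We describe what an agent receives by a \emph{pair} $(x,p)$, consisting of her probability of winning and her expected payment.

Agents in $F$ are hard to replace, so their high bids must bring in revenue even on special profiles. For an agent in $C$ this can force a positive utility on every profile, which reduces what she can contribute to the special profiles of others. The following conditions on a threshold $t\in[e^{-z},1]$ capture this feedback:
\begin{align}
(k-1)z&\ge e^{-z}+c\,\phi(t)&&\text{if }F\ne C,\label{eq:F}\\
(k-1)z&\ge t+(c-1)\phi(t)&&\text{if }C\ne\emptyset.\label{eq:C}
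\end{align}

\begin{lemma}[Necessary conditions]
\label{lem:necessary}
If a $\rho$-competitive auction is NOM in expectation, then some $t\in[e^{-z},1]$ satisfies \eqref{eq:F} and \eqref{eq:C}.
\end{lemma}

\begin{proof}
Let $U_i(v)$ and $L_i(v)$ be the best-case and worst-case truthful utilities of agent $i$. For $j\in C$ and $i\in F$ put
\[
d_j=z-\sup_{v\in[0,1]}\big(zv-L_j(v)/\rho\big),\qquad \theta_i=(k-1)z-\sum_{j\in C\setminus\{i\}}d_j.
\]

\emph{A lower bound on payments.}
Fix $i\in F$ and a profile $\bb$ on which she bids $v$ and receives $(x,p)$. Let $C'=C\setminus\{i\}$ and $m=k-1-|C'|$. Let $X$ and $Y$ be the maxima of $\bb(S\setminus(C\cup\{i\}))$ over the feasible sets $S$ that contain $i$ and omit $i$, respectively. In either case $S\cup C'$ is feasible, and it has at most $k-1$ members other than $i$ because $i\in F$. So $X,Y\le m$. If $i\in C$ then $X=Y$.

We have $\OPT\ge v+\bb(C')+X$, and the revenue is at most
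\[
p+\sum_{j\in C'}\big(b_j-L_j(b_j)\big)+xX+(1-x)Y.
\]
Since $(1-\rho)b_j-L_j(b_j)\le\rho(z-d_j)$, competitiveness gives
\[
p\ge\rho v-\rho\sum_{j\in C'}(z-d_j)-\big[(x-\rho)X+(1-x)Y\big].
\]
The bracket is at most $\rho zm+m(\rho-x)^+$, and at most $\rho zm$ if $i\in C$. Therefore
\begin{equation}
\label{eq:pay}
p\ge\rho(v-\theta_i)-m(\rho-x)^+,\qquad\text{and}\qquad p\ge\rho(v-\theta_i)\ \text{ if }i\in C.
\end{equation}

\emph{Growth of the extreme utilities.}
Let $\theta\in(0,1)$ with $\theta\ge\theta_i$. Let $g=U_i$, or let $g=L_i$ with $i\in C$. We claim that for $0<v<v'\le1$,
\begin{equation}
\label{eq:step}
g(v')\ge g(v)+(v'-v)\,\frac{g(v)+\rho(v-\theta)}{v}.
\end{equation}
For $g=L_i$, every pair received by the bid $v$ has $xv-p\ge g(v)$. By \eqref{eq:pay} it also has $xv\ge g(v)+\rho(v-\theta)$. So $xv'-p$ is at least the right side of \eqref{eq:step}, and WNOM for type $v'$ proves the claim.

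For $g=U_i$, compactness gives a limit $(x,p)$ of pairs received by the bid $v$ such that $xv-p=U_i(v)$. Lemma~\ref{lem:fractional} gives $x\ge\rho$, so \eqref{eq:pay} gives $p\ge\rho(v-\theta)$. BNOM gives $U_i(v')\ge xv'-p$, and the claim follows in the same way.

Inequality \eqref{eq:step} can be written as $g(v')/v'-g(v)/v\ge\rho(v-\theta)(1/v-1/v')$. Summing over ever finer partitions of $[\theta,v]$ yields
\begin{equation}
\label{eq:growth}
\frac{g(v)}{v}-\frac{g(\theta)}{\theta}\ge\rho\int_\theta^v\frac{y-\theta}{y^2}\,dy=\frac{\rho\,\Phi_\theta(v)}{v}\qquad(\theta\le v\le1).
\end{equation}

\emph{The threshold.}
By \eqref{eq:growth} and Lemma~\ref{lem:fractional}, $U_i(1)\ge\rho+\rho\phi(\theta)$. The limit pair at $v=1$ then satisfies
\[
1\ge x=U_i(1)+p\ge\rho\big(1+\phi(\theta)+1-\theta\big)=\rho(1-\ln\theta),
\]
so $\theta\ge e^{-z}$. This holds for every $\theta\in(0,1)$ with $\theta\ge\theta_i$, and hence $\theta_i\ge e^{-z}$ for all $i\in F$.

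For $j\in C$, \eqref{eq:growth} and $L_j\ge0$ give $L_j\ge\rho\Phi_{\theta_j}$ on $[0,1]$. The function $zv-\Phi_{\theta_j}(v)$ is non-decreasing there, so $d_j\ge\phi(\theta_j)$. Take $t=\min\{1,\max_{j\in C}\theta_j\}$, or $t=1$ if $C=\emptyset$. Then $d_j\ge\phi(t)$ for all $j\in C$. Now \eqref{eq:F} follows from $\theta_i\ge e^{-z}$ for any $i\in F\setminus C$, and \eqref{eq:C} follows from $\theta_j\ge t$ for the maximising $j$.
\end{proof}

For the converse, suppose that $z\le1$ and that $t\in[e^{-z},1]$ satisfies \eqref{eq:F}, \eqref{eq:C} and
\begin{equation}
\label{eq:N}
\tau z\ge1+c\,\phi(t).
\end{equation}
Put $t_i=t$ for $i\in C$, $t_i=e^{-z}$ for $i\in F\setminus C$, and $t_i=1$ otherwise. We prescribe the extreme utilities
\[
U_i(v)=\rho v+\rho\Phi_{t_i}(v),\qquad
L_i(v)=\begin{cases}\rho\Phi_t(v)&\text{if }i\in C,\\0&\text{otherwise.}\end{cases}
\]
Four kinds of pair are used for a bid $b$ of agent $i$.
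\begin{itemize}
\item The \emph{golden pair} is $(U_i'(b),\rho(b-t_i)^+)$. Its utility line $v\mapsto xv-p$ is the tangent to $U_i$ at $b$.
\item The \emph{wooden pair} is $(L_i'(b),\rho(b-t)^+)$ if $i\in C$, and $(0,0)$ otherwise. Its line is the tangent to $L_i$ at $b$.
\item The \emph{default pair} is $(U_i'(b),\rho b)$.
\item For $b\ge1/2$, a \emph{helper pair} is $(y,yb-L_i(b))$, where $y\in[0,1]$, and $y=1$ if $i\in C$.
\end{itemize}
All these probabilities lie in $[0,1]$, since $U_i'\le\rho(1+z)=1$. Below, each template is the indicator vector of a non-empty set of \emph{helpers} containing $C\setminus\{i\}$. Profiles are reserved by Lemma~\ref{lem:reserve} with $r=(1,\dots,1)$.

\begin{mechanism}[Randomised auction for binary allocation]
\label{mech:random}
In steps 1--3 each helper receives the helper pair with her probability of winning, and all agents other than $i$ and the helpers lose.
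\begin{enumerate}
\item \emph{Golden profiles of $i\in F$ and wooden profiles of $i\in C$.} Fix a feasible set $S$ of size $k$. The helpers are $S\setminus\{i\}$, and they all win. Agent $i$ receives $\lambda$ times her golden or wooden pair, respectively, plus $1-\lambda$ times her default pair.
\item \emph{Golden profiles of $i\notin F$.} Fix a feasible set $S\ni i$ of size $\tau_i$. The helpers form a set $H\supseteq S\setminus\{i\}$, omitting $i$, in which a largest feasible subset $T$ has size $\tau_i$. Select $S$ with probability $\rho$ and $T$ otherwise. Agent $i$ pays $\rho(b_i-\lambda)^+$ in expectation.
\item \emph{Wooden profiles of $i\notin C$.} The helpers form a maximal feasible set $T$ omitting $i$. Select $T$ if $\lambda(|T|z-c\,\phi(t))\ge1-\lambda$, and otherwise go to step 4.
\item \emph{All other cases.} Extend $f(\bb)$ to a maximal feasible set, and give each of its members her default pair. Everybody else loses.
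\end{enumerate}
\end{mechanism}

The set $H$ in step 2 exists. Start from $S\setminus\{i\}$ and add the agents other than $i$ one at a time. The size of a largest feasible subset starts at $\tau_i-1$, grows by at most one at each step, and ends at $k\ge\tau_i$ because $i\notin F$. Moreover $C\subseteq S$ and $C\subseteq T$, since adding $C$ preserves feasibility and cannot enlarge either set. All lotteries in the mechanism are feasible by downward closure.

\begin{lemma}[Sufficient conditions]
\label{lem:sufficient}
Suppose $z\le1$ and $t\in[e^{-z},1]$ satisfies \eqref{eq:F}, \eqref{eq:C} and \eqref{eq:N}. For every $\alpha$-approximate $f$, Mechanism~\ref{mech:random} is NOM in expectation and $\alpha\rho$-competitive.
\end{lemma}

\begin{proof}
\emph{Incentives.}
We first show that every pair $(x,p)$ received by a bid $b$ of an agent $i$ satisfies
\begin{equation}
\label{eq:adm}
p\ge0,\qquad xb-p\ge L_i(b),\qquad xv-p\le U_i(v)\ \text{ for all }v\in[0,1].
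\end{equation}
For golden and wooden pairs this holds because $L_i\le U_i$ and both functions are convex. The line of the default pair lies below that of the golden pair, and its value at $b$ is $\rho b\Phi'_{t_i}(b)\ge\rho\Phi_{t_i}(b)\ge L_i(b)$.

A helper pair has $L_i'\le y$. So its payment is non-negative, and its line $y(v-b)+L_i(b)$ is at most $L_i(v)$ for $v\le b$. For $v\ge b\ge1/2$ the line is at most $v/2+L_i(v)\le U_i(v)$, because $\rho\ge1/2$.

Every pair in the mechanism is a convex combination of these four kinds. In particular, the pair of $i$ in step 2 lies between her golden and default pairs, and agents who are simply made to lose lie outside $C$ and receive their wooden pair. This proves \eqref{eq:adm}. Charging $p/x\le b$ upon winning makes the auction individually rational on every realisation.

For each bid, the pairs received on its golden and wooden profiles tend to its golden and wooden pairs as $\lambda\to1$. For step 3 this uses $\phi(t)<z$ and $|T|\ge\max\{c,1\}$, which ensure that the test is passed for $\lambda$ close to $1$. So the best-case truthful utility of type $v$ is $U_i(v)$, and by \eqref{eq:adm} no report gives more. The worst-case utility of any report $b$ is at most the tangent to $L_i$ at $b$, evaluated at $v$. This is at most $L_i(v)$, which truthfulness guarantees by \eqref{eq:adm}.

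\emph{Revenue.}
Step 4 collects at least $\alpha\rho\OPT$. In the other steps we show that the revenue minus $\rho\OPT$, denoted $\Delta$, is non-negative. Helpers bid $\lambda$, and by convexity a helper $j\in C$ has $L_j(\lambda)\le\lambda\rho\phi(t)$.

In step 1, $\OPT=b_i+\lambda(k-1)$ and $i$ pays at least $\rho b_i-\lambda\rho t_i$. By \eqref{eq:F} or \eqref{eq:C},
\[
\Delta\ge\lambda\rho\big((k-1)z-|C\setminus\{i\}|\,\phi(t)-t_i\big)\ge0.
\]
In step 2, $\OPT=\lambda\tau_i+(b_i-\lambda)^+$ and the expected number of winning helpers is $\tau_i-\rho$. By \eqref{eq:N},
\[
\Delta\ge\lambda\rho\big(\tau_iz-1-c\,\phi(t)\big)\ge0.
\]
In step 3, every feasible set containing $i$ omits a helper, so $\OPT\le\lambda|T|+1-\lambda$. When $T$ is selected,
\[
\Delta\ge\rho\big(\lambda(|T|z-c\,\phi(t))-(1-\lambda)\big)\ge0.\qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:random}
Let $\cS$ be a downward-closed set system, and let $z^*$ be the unique positive solution of
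\[
\begin{array}{lll}
\text{(i)}&\tau z=1&\text{if }\tau<k,\\[2pt]
\text{(ii)}&(k-c)z+c(1-e^{-z})=1&\text{if }\tau=k\text{ and }F=C,\\[2pt]
\text{(iii)}&(k-1)z=e^{-z}+c\big(\exp(e^{-z}-1)-e^{-z}\big)&\text{if }\tau=k\text{ and }F\ne C.
\end{array}
\]
The optimal competitive ratio under NOM in expectation is $1/(1+z^*)$. It is at least $1/2$ and strictly greater than $1-1/\tau$. Any $\alpha$-approximate algorithm yields the ratio $\alpha/(1+z^*)$.
\end{theorem}

\begin{proof}
\emph{The root.}
Each equation has a unique positive root, and this root is at most $1$. This is clear in (i). In (ii) the left side increases strictly from $0$. It is at least $1$ at $z=1$, since either $k>c$ or $c=k\ge2$. In (iii) we have $k\ge2$ and $c\le k-1$. The left side minus the right side equals $-1$ at $z=0$ and exceeds $(k-1)/2-1/e>0$ at $z=1$. Its derivative is $k-1+e^{-z}-ce^{-z}(1-\exp(e^{-z}-1))>0$.

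\emph{Achievability.}
We give a threshold $t^*$ with which Lemma~\ref{lem:sufficient} applies at $z=z^*$. In (i) take $t^*=1$. Then $\phi(t^*)=0$ and $(k-1)z^*\ge\tau z^*=1$, so all three conditions hold.

In (ii) take $t^*=e^{-z^*}$, so that $\phi(t^*)=t^*-1+z^*$. The equation reads $kz^*=1+c\,\phi(t^*)$, which is \eqref{eq:N}. Condition \eqref{eq:F} is vacuous.

In (iii) take $t^*=\exp(e^{-z^*}-1)$, so that $0\le\phi(t^*)=t^*-e^{-z^*}$. The equation is \eqref{eq:F} with equality, and \eqref{eq:N} follows from $z^*+e^{-z^*}\ge1$.

In both (ii) and (iii), substituting the expression for $\phi(t^*)$ gives
\begin{equation}
\label{eq:psi}
(k-1)z^*=\psi(t^*),\qquad\text{where }\psi(s)=s+(c-1)\phi(s).
\end{equation}
So \eqref{eq:C} holds as well.

\emph{Comparison with $1-1/\tau$.}
We need $(\tau-1)z^*<1$, which is clear in (i). In the other cases, $t^*\ge e^{-z^*}$ gives $c(1-t^*)\le cz^*-c\,\phi(t^*)$. The right side is at most $kz^*-c\,\phi(t^*)=1$ in (ii), and at most $(k-1)z^*-c\,\phi(t^*)=e^{-z^*}$ in (iii). Thus $\psi'(s)=(1-c(1-s))/s$ is positive on $(t^*,1]$. Since $t^*<1$, \eqref{eq:psi} gives $(k-1)z^*<\psi(1)=1$.

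\emph{Optimality.}
Lemma~\ref{lem:fractional} covers (i), and also (ii) when $c=0$. In the remaining cases, suppose the ratio $1/(1+z)$ is achievable with $0<z<z^*$, and take $t$ from Lemma~\ref{lem:necessary}. In (ii) we have $t\ge e^{-z}>t^*$. In (iii), condition \eqref{eq:F} gives
\[
c\,\phi(t)\le(k-1)z-e^{-z}<(k-1)z^*-e^{-z^*}=c\,\phi(t^*),
\]
which forces $c\ge1$ and $t>t^*$. In both cases \eqref{eq:C} applies and yields $(k-1)z\ge\psi(t)>\psi(t^*)=(k-1)z^*$, a contradiction.
\end{proof}

Matroids fall under (ii), with $k$ the rank and $c$ the number of coloops. For $k<n$ identical units we have $c=0$ and the optimum is $k/(k+1)$, against $(k-1)/k$ deterministically. For digital goods we have $c=k=n$ and the optimum is $1/(1+\ln\frac{n}{n-1})$. Case (iii) occurs, for example, when the maximal sets are $\{1,2,3\}$, $\{1,4,5\}$ and $\{2,4\}$.

\subsection{General outcome spaces}

An outcome of an agent is \emph{exclusive} if everybody else loses whenever she receives it. Examples are the grand bundle in a combinatorial auction and the whole supply in a multi-unit auction.

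\begin{theorem}
\label{thm:exclusive}
Suppose $\cA$ is downward closed and at least two agents have an exclusive outcome. Then no deterministic NOM auction has a positive competitive ratio, and the optimal ratio under NOM in expectation is $1/2$. Any $\alpha$-approximate algorithm yields the ratio $\alpha/2$.
\end{theorem}

\begin{proof}
Here $\tau=1$, so the upper bounds follow from Theorem~\ref{thm:general} and Lemma~\ref{lem:fractional}. For each $i$ choose an agent $j\ne i$ with an exclusive outcome $o_j$. In both templates of $i$, let $j$ bid $\one_{o_j}$ and let the rest bid zero. On the profiles reserved for $i$ by Lemma~\ref{lem:reserve} we have $\OPT=\max\{\lambda,\|b_i\|\}$.

On a golden profile toss a fair coin. On heads give $i$ a favourite of $b_i$ at price $(\|b_i\|-\lambda)^+$, and on tails give $o_j$ to $j$ at price $\lambda$. Nobody else wins, and the revenue is $\OPT/2$. On a wooden profile give $o_j$ to $j$ at price $\lambda\ge\OPT/2$. On any other profile, run $f$ with first prices with probability $1/2$, and otherwise allocate nothing.

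On every profile, each agent either wins with probability at most $1/2$ or pays at least $1/2$. So no report gives type $v_i$ more than $\|v_i\|/2$, and her truthful golden profiles approach this utility. This gives BNOM. Every bid loses with certainty on its wooden profiles, which gives WNOM.
\end{proof}

\section{Conclusion}

We have found the optimal revenue guarantee of deterministic NOM auctions for all set systems, and for downward-closed outcome spaces with unrestricted valuations. In both settings an approximation algorithm costs nothing unless its own ratio is below that optimum. Under NOM in expectation we have found the optimum for all downward-closed set systems, and for unrestricted combinatorial and multi-unit auctions.

Several questions remain. We do not know the randomised optimum for arbitrary outcome spaces, nor whether the factor $\alpha$ in Theorem~\ref{thm:random} can be replaced by a minimum. Our multiparameter upper bounds use types that value a single outcome, so classes such as additive or submodular valuations may allow better ratios. Finally, we have not treated procurement, where the same methods may give tight frugality ratios.

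\begin{thebibliography}{99}

\bibitem[Archbold et al., 2023]{AdKV}
T.~Archbold, B.~de Keijzer and C.~Ventre.
Non-obvious manipulability for single-parameter agents and bilateral trade.
In \emph{AAMAS}, 2023. arXiv:2202.06660.

\bibitem[Archbold et al., 2024]{WW}
T.~Archbold, B.~de Keijzer and C.~Ventre.
Willy Wonka mechanisms.
arXiv:2402.08314, 2024.

\bibitem[Bergemann and Schlag, 2008]{BS}
D.~Bergemann and K.~H. Schlag.
Pricing without priors.
\emph{Journal of the European Economic Association}, 6(2--3):560--569, 2008.

\bibitem[de Keijzer et al., 2025]{dKSTV}
B.~de Keijzer, G.~Sch\"afer, A.~Tsikiridis and C.~Ventre.
The effectiveness of golden tickets and wooden spoons for budget-feasible mechanisms.
arXiv:2502.12306, 2025.

\bibitem[Goldberg et al., 2006]{GHKSW}
A.~V. Goldberg, J.~D. Hartline, A.~R. Karlin, M.~Saks and A.~Wright.
Competitive auctions.
\emph{Games and Economic Behavior}, 55(2):242--269, 2006.

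\bibitem[Psomas and Verma, 2022]{PV}
A.~Psomas and P.~Verma.
Fair and efficient allocations without obvious manipulations.
In \emph{NeurIPS}, 2022. arXiv:2206.11143.

\bibitem[Troyan and Morrill, 2020]{TM}
P.~Troyan and T.~Morrill.
Obvious manipulations.
\emph{Journal of Economic Theory}, 185:104970, 2020.

\end{thebibliography}

\end{document}
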